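# Threshold Robust-BD Estimation and Inference in Diverging Dimension under Uniformly Square-Integrable Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robust Bregman divergence (BD) whose generating function has a single kink, such as the misclassification loss, leads to a cube-root estimator with a non-Gaussian limit in fixed dimension. We let the dimension $p\to\infty$ with $p/n\to0$. Under regularity, unimodality and nondegeneracy conditions on the criterion, we show that the error vector is Gaussian up to a remainder of smaller Euclidean norm, for every design whose standardized projections are uniformly square integrable. The covariates need not be Gaussian, a Gaussian mixture, independent, symmetric or concentrated. Without the integrability condition, the conclusion can fail. The result covers the maximum score and least median of squares estimators. It yields a Wald-type test with an $F$ limit for contrasts in a subspace of codimension $o(p)$. The proof reduces the design to finitely many covariance matrices, which need not commute, and then solves the resulting Gaussian optimization problem.

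*Key words and phrases:* Bregman divergence, cube-root asymptotics, least median of squares, maximum score, Parisi formula, regularity lemma.

## 1. Introduction

Zhang, Guo, Cheng, and Zhang (2014), abbreviated as ZGCZ, developed robust inference for general linear models with a diverging number of parameters and an error measure from the BD class. They impose no parametric model on the covariates. Their theorems require a smooth generating function, however, and so exclude the misclassification loss, one of their own examples. The excluded losses with a single kink are basic to the class, since the other BDs are mixtures of them (Ehm et al. (2016)).

For these losses the criterion is a step function, and there is no score vector to which a central limit theorem could be applied. The fluctuations are governed by a norm $v\mapsto E\{b(X)|X^Tv|\}$, which depends on the whole law of the covariates. When that norm is Euclidean, the noise is a Lévy Brownian field, and the theory of isotropic Gaussian landscapes is available. For a general design there is no such symmetry, and it is not evident that the error has any simple form.

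We show that it does. Throughout, $p\to\infty$, $p/n\to0$, and Conditions A1–A3 of the Appendix hold. Four issues are addressed.

- The error vector is asymptotically Gaussian in Euclidean norm. Beyond nondegeneracy, the only requirement on the design is uniform square integrability of its projections, and this cannot be dropped. See Section 3.2.
- We identify the covariance matrix. Every such design can be replaced by a finite mixture. For that mixture we prove a Parisi-type formula without commutativity, and show that its optimizing path has no gap. See Section 3.3.
- Outside $o(p)$ exceptional directions, contrasts are asymptotically normal. They admit a distribution-free Wald-type test that uses no bandwidth or density estimate. See Section 4.
- The excess classification risk is deterministic to first order, and equals one third of the apparent gain in training error. See Section 5.

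## 2. Overview of Existing Methods

### 2.1. Smooth robust-BD estimation

In the general linear model, $Y$ has conditional mean $\mu=F^{-1}(\beta_0+\sum_{j=1}^p\beta_jX_j)$ and conditional variance $V(\mu)$. For a concave $q$ and a bounded odd $\psi$, ZGCZ minimize the sum of the losses

$$\rho_q(y,\mu)=\int_y^\mu\psi(r(y,t))\,q''(t)\sqrt{V(t)}\,dt-G(\mu),\qquad G'=G_1'\,q''\sqrt V,\tag{2.1}$$

with bounded covariate weights $w$. Here $r$ is the Pearson residual and $G_1'$ is the conditional mean of $\psi(r)$. For smooth $q$ and $p^5/n\to0$, they obtain asymptotic normality with a sandwich covariance, and a $\chi^2$ Wald-type test.

### 2.2. Cube-root estimation

For fixed $p$, Kim and Pollard (1990) derived the limits of the maximum score estimator (Manski (1975)) and the least median of squares estimator (Rousseeuw (1984)). The ordinary bootstrap fails for the former (Abrevaya and Huang (2005)). Normal limits have been recovered by changing the criterion (Horowitz (1992); Liu et al. (2026)), by averaging many subsample estimators (Shi, Lu, and Song (2018)), and under multiway dependence (Chiang and Rafi (2026)).

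The closest statistical work is Mukherjee, Banerjee, and Ritov (2021). They proved the rate $(p/n)^{1/3}$ for the maximum score estimator, up to a logarithm, and left inference open.

### 2.3. Gaussian landscapes

Fields with isotropic increments were studied by Mézard and Parisi (1991) and Klimovsky (2012). Spherical ground states were computed by Chen and Sen (2017) and Jagannath and Tobasco (2017). Bates and Sohn (2022), Huang and Sellke (2024), and Ben Arous and Kivimae (2024) treat models built on orthogonal blocks of coordinates. A general design supplies no such blocks. The universality theorem of Montanari and Saeed (2022) assumes that the relevant projections of the design are nearly Gaussian, which need not hold here.

Our upper bound follows Guerra (2003) and Aizenman, Sims, and Starr (2003). Our lower bound builds on the Hessian steps and nearly orthogonal replicas of Subag (2021, 2024), and on the conditioning method of Bolthausen (2014). The reduction of the design borrows the gradient-complexity viewpoint of Eldan (2018) and a Gaussian-shift argument of the kind used by Latała (2006).

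## 3. Estimation Based on the Threshold BD

### 3.1. The criterion

Take $q''=-\delta_c$ in (2.1). Up to a term free of $\mu$ and a positive factor, the weighted loss is $-\xi\,\mathrm I(\mu>c)$, where $\xi=w\{\psi(r(Y,c))-G_1'(c)\}$.

Suppose that $F$ is increasing and $\beta_1>0$. Only the hyperplane $\{\mu=c\}$ enters the criterion, so we put

$$X=(1,X_2,\ldots,X_p)^T,\qquad \gamma=(\beta_0-F(c),\beta_2,\ldots,\beta_p)^T/\beta_1 .$$

Let $\gamma_0$ be the true value and $U=X_1+X^T\gamma_0$. The estimator maximizes the sample sum of $\xi\,\mathrm I\{U+X^T(\gamma-\gamma_0)>0\}$. For binary $Y$, $c=1/2$ and $w\equiv1$, it is the maximum score estimator.

We use a slightly wider formulation. Let $O_1,\ldots,O_n$ be i.i.d. copies of an observation $O$ that contains $X\in\mathbb R^p$ and whose law may depend on $n$. Let $\Sigma=E(XX^T)$ be nonsingular, $Z=\Sigma^{-1/2}X$, and $h=\Sigma^{1/2}(\gamma-\gamma_0)$. The criterion is

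$$M_n(h)=\sum_{i=1}^ng(O_i,Z_i^Th),\qquad g(O,t)=\sum_{j=1}^2\xi_j\{\mathrm I(U_j+t>0)-\mathrm I(U_j>0)\}.\tag{3.1}$$

Here $\xi_j$ and $U_j$ are functions of $O$, the $\xi_j$ are uniformly bounded, and either term may use weak inequalities. The conditions require that, near $t=t'=0$,

$$E\{g(O,t)\mid Z\}\approx-a(Z)t^2/2,\qquad E[\{g(O,t)-g(O,t')\}^2\mid Z]\approx b(Z)|t-t'|.$$

The bounded functions $a$ and $b$ are unknown and need not be related. Write

$$H=E\{a(Z)ZZ^T\},\quad Q(x)=x^THx/2,\quad D(v)=E\{b(Z)|Z^Tv|\},\quad s=(p/n)^{1/3}.$$

We call $\widehat\gamma$ a *near-maximizer* if $M_n(\widehat h)\ge\sup_hM_n(h)-o_P(ns^2)$. Exact maximizers qualify, however ties are broken. So does a maximizer computed after $o(n^{1/3}p^{2/3})$ observations have been replaced arbitrarily, because $g$ is bounded.

### 3.2. Asymptotic properties of the estimator

The condition on the design is

$$\lim_{t\to\infty}\ \sup_n\sup_{\|v\|=1}E\{(v^TZ)^2\,\mathrm I(|v^TZ|>t)\}=0.\tag{3.2}$$

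A uniform bound on $E|v^TZ|^{2+\delta}$, for any one $\delta>0$, is sufficient.

**Theorem 1.** *Assume A1–A3, $p\to\infty$ and $p/n\to0$. There are matrices $\mathbf V_n$, determined by the laws of $O$, with $\lambda_{\min}(\mathbf V_n)\ge c>0$ and $\mathrm{tr}(\mathbf V_n)\le Cp$, that have the following property. For every near-maximizer, one can construct $\boldsymbol\zeta_n\sim\mathcal N(0,\mathbf V_n)$ on an enlarged probability space so that*

$$\frac1p\,\big\|n^{1/3}p^{1/6}\,\Sigma^{1/2}(\widehat\gamma-\gamma_0)-\boldsymbol\zeta_n\big\|^2\xrightarrow{P}0.\tag{3.3}$$

*The same $\mathbf V_n$ serves for any other sample size $n'$ with $p/n'\to0$.*

**Corollary 1.** *Let $Y=X^T\gamma_0+e$, with $e$ independent of $X$. Suppose that $e$ has a fixed symmetric density $f$, nonincreasing on $[0,\infty)$, with a bounded continuous derivative. Suppose also that $f'(c_0)<0$ at the median $c_0$ of $|e|$. Let $\widehat\gamma$ minimize the $n_*$th smallest absolute residual, where $n_*=n/2+O(p)$. If (3.2) holds, $p\to\infty$ and $p/n\to0$, then $\widehat\gamma$ is a near-maximizer of a criterion satisfying A1–A3. Hence (3.3) holds.*

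**Remark 1.** Condition (3.2) cannot be dropped, even for bounded covariates. Let $X$ be uniform on the rows of a $p\times p$ Hadamard matrix, let $U$ be independent and uniform on $[-1,1]$, and let $Y$ be binary with logit $U$. Then A2 and A3 hold for the maximum score criterion.

In the orthonormal basis formed by the normalized rows, the criterion splits into $p$ scalar problems with about $n/p$ observations each. By Kim and Pollard (1990), a randomly chosen coordinate of the scaled error converges to a multiple of Chernoff's law. Under (3.3), this limit would be a scale mixture of centered normal laws. That is impossible, since Chernoff's law is nondegenerate and has tails of order $\exp(-c|t|^3)$ (Groeneboom (1989)).

### 3.3. The covariance matrix

Two results determine $\mathbf V_n$. The first replaces $D$ by a finite sum of Euclidean seminorms. The approximation holds within the cells of a partition that has too few cells to affect the maximum. Let $\mathbb B_R$ be the centered ball of radius $R$ in $\mathbb R^p$.

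**Proposition 1.** *Assume A1–A3 and $p\to\infty$. Given $\eta\in(0,1/2)$ and $R\ge1$, there is an integer $J$ such that the following holds for all large $n$. There are nonnegative-definite matrices $S_1,\ldots,S_J$, and a partition of $\mathbb B_R$ into at most $e^{\eta p}$ cells, such that*

$$\Big|D(x-x')-\sum_{j=1}^J\|S_j(x-x')\|\Big|\le\eta$$

*whenever $x$ and $x'$ share a cell. Moreover, $c\|v\|\le\sum_j\|S_jv\|\le K\|v\|$, with $c>0$ and $K$ independent of $\eta$ and $R$.*

The second result solves the Gaussian problem for such a sum. Fix a small smoothing level $\varepsilon>0$ and put

$$\Psi(t)=\sqrt{(t+\varepsilon)/2}-\sqrt{\varepsilon/2},\qquad\mathsf d(\omega)=\frac1{8\omega^2}-\varepsilon,\qquad\bar\omega=(8\varepsilon)^{-1/2}.$$

Thus $\mathsf d$ is the inverse of $\Psi'$, and $\mathsf d(\bar\omega)=0$. Let $\Theta$ be the centered Gaussian field with $\Theta(0)=0$ and

$$\mathrm{var}\{\Theta(x)-\Theta(x')\}=\frac2p\sum_j\Psi\big(\|S_j(x-x')\|^2/2\big).$$

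For an integer $N$, set $\bar l=N^3$ and $m_l=l/N^2$. A *path* is a sequence $0<\omega^0\le\cdots\le\omega^{\bar l}=(\bar\omega,\ldots,\bar\omega)$ in $\mathbb R^J$, ordered componentwise. Define

$$\Omega_l=\sum_j\omega_j^lS_j^2,\qquad L_l=H+\sum_{i=1}^lm_i(\Omega_i-\Omega_{i-1}),\qquad C_l=\sum_{i>l}\frac{L_{i-1}^{-1}-L_i^{-1}}{m_i}.$$

With $\tau=p^{-1}\mathrm{tr}$, let

$$\mathcal P=\frac12\tau(H^{-1}\Omega_0)+\frac12\sum_{l=1}^{\bar l}\Big\{\frac1{pm_l}\log\frac{\det L_l}{\det L_{l-1}}+m_l\sum_j\int_{\omega_j^{l-1}}^{\omega_j^l}\mathsf d(\omega)\,d\omega\Big\},\tag{3.4}$$

$$\mathbf V=H^{-1}\Omega_0H^{-1}+C_0.\tag{3.5}$$

**Theorem 2.** *Fix $J$, $\varepsilon$ and $K$. Suppose that $K^{-1}I\preceq H\preceq KI$, and that the nonnegative-definite $S_j$ satisfy $\sum_j\|S_jv\|\le K\|v\|$. There is $C=C(J,\varepsilon,K)$ such that, for all large $N$:*

*(i) $\mathcal P$ attains its minimum, and every minimizing path has $\max_l\|\omega^l-\omega^{l-1}\|\le CN^{-1/2}$;*

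*(ii) $\limsup_{p\to\infty}\big|E\sup_x\{\Theta(x)-Q(x)\}-\min\mathcal P\big|\le CN^{-1/2}$.*

Part (i) is a discrete form of the property known as absence of an overlap gap. It is the key to part (ii).

The matrix $\mathbf V_n$ of Theorem 1 is (3.5), evaluated at a minimizing path for the matrices of Proposition 1, with $\eta$, $\varepsilon$ and $1/N$ tending to zero slowly. It is a sandwich matrix plus a nonnegative-definite correction.

## 4. Inference Based on the Threshold BD

Consider $H_0:A_n\gamma_0=g_0$, where $A_n$ is $k\times p$ of fixed rank $k$. Put $\mathbf M_n=A_n\Sigma^{-1/2}\mathbf V_n\Sigma^{-1/2}A_n^T$.

**Theorem 3.** *Under the conditions of Theorem 1, fix a near-maximizer. There are a subspace $\mathcal E_n\subset\mathbb R^p$ of codimension $o(p)$ and a set $\mathcal J_n$ of $p-o(p)$ indices, both nonrandom, such that*

$$n^{1/3}p^{1/6}\,\mathbf M_n^{-1/2}A_n(\widehat\gamma-\gamma_0)\xrightarrow{\mathcal L}\mathcal N(0,I_k)$$

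*in each of the following cases:*

*(a) the rows of $A_n$ lie in $\mathcal E_n$;*

*(b) $A_n$ selects $k$ coordinates in $\mathcal J_n$, and the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$.*

A test need not solve (3.4). Following the grouping idea of Ibragimov and Müller (2010), fix $B>k$ and apply one near-maximizing rule to $B$ disjoint blocks of size $n'=\lfloor n/B\rfloor$. Let $\bar\gamma$ and $\widehat{\mathbf S}$ be the sample mean and sample covariance of the $B$ estimates, and define

$$W_n=B(A_n\bar\gamma-g_0)^T(A_n\widehat{\mathbf S}A_n^T)^{-1}(A_n\bar\gamma-g_0).$$

**Theorem 4.** *Assume the conditions of Theorem 1, and let $A_n$ satisfy (a) or (b) for the block estimator. If*

$$Bn'^{2/3}p^{1/3}(A_n\gamma_0-g_0)^T\mathbf M_n^{-1}(A_n\gamma_0-g_0)\to\lambda<\infty,$$

*then $(B-k)W_n/\{k(B-1)\}$ converges in law to $F_{k,B-k}$ with noncentrality $\lambda$. In particular, $W_n$ is asymptotically distribution free under $H_0$.*

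**Remark 2.** Some exceptional directions are unavoidable for near-maximizers. By (S2.10), moving $\widehat h$ by $sp^{-1/4}$ in a fixed direction produces another near-maximizer. We do not identify the exceptional directions of an exact maximizer.

Symmetry can remove the exception. Suppose that the model and the rule are invariant under permutations of a group of at least $cp$ coordinates. Then the conclusions in case (b) hold for every choice of $k$ coordinates from that group, since all choices have the same law.

## 5. Classification Risk

Let $\mathcal R(h)=-E\,g(O,Z^Th)$. For the misclassification loss, $\mathcal R(\widehat h)$ is the excess of the conditional risk over the Bayes risk. Likewise, $M_n(\widehat h)/n$ is the amount by which the fitted rule beats the Bayes rule on the training sample. ZGCZ proved classification consistency. For threshold losses, the excess risk can be evaluated to first order.

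**Theorem 5.** *Under the conditions of Theorem 1, every near-maximizer satisfies*

$$\mathcal R(\widehat h)=\Big(\frac pn\Big)^{2/3}\frac{\tau(H\mathbf V_n)}2\{1+o_P(1)\},\qquad\frac{M_n(\widehat h)}{n\mathcal R(\widehat h)}\xrightarrow{P}3.$$

The factor three comes from Brownian scaling. In one dimension the corresponding identity holds between expectations; see Janson (2013).

## Appendix

### S1. Notation and Assumptions

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $c$ and $C$ do not depend on $n$. Estimators are taken to be measurable. Fix $K\ge1$ and a bounded nondecreasing function $\kappa$ with $\kappa(0+)=0$.

**Condition A:**

A1. The design satisfies (3.2).

A2. $|\xi_j|\le K$, and there are functions $0\le a,b\le K$ such that, for all $t$ and $t'$,

$$\big|E\{g(O,t)\mid Z\}+a(Z)t^2/2\big|\le t^2\kappa(|t|),$$

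$$\big|E[\{g(O,t)-g(O,t')\}^2\mid Z]-b(Z)|t-t'|\big|\le|t-t'|\,\kappa(|t|+|t'|).$$

A3. $E\{g(O,t)\mid Z\}$ is nondecreasing for $t<0$ and nonincreasing for $t>0$. The eigenvalues of $H$ and of $E\{b(Z)ZZ^T\}$ are at least $1/K$.

As an example, consider binary regression with $c=1/2$. Let the inverse link have a bounded, continuous, positive derivative, and let $\beta_1$ stay in a compact subset of $(0,\infty)$. Suppose that the conditional densities $f(u\mid x)$ of $U$ are uniformly bounded and equicontinuous at zero, and that $w$ depends only on $X$. Integration over $u$ gives A2 and the monotonicity in A3, with $a\propto wf(0\mid x)$ and $b\propto w^2f(0\mid x)$.

We use the following standard results. For T1–T3, see Ledoux and Talagrand (1991) and Adler and Taylor (2007).

**T1** (Sudakov–Fernique). Suppose that two Gaussian vectors in $\mathbb R^m$ have equal means, and each increment variance of the first exceeds that of the second by at most $\delta$. Then the first expected maximum exceeds the second by at most $\sqrt{\delta\log m}$. The case $\delta>0$ follows from the case $\delta=0$ by adding independent noise.

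**T2** (concentration and chaining). The supremum of a Gaussian process with variances at most $\sigma^2$ is $\sigma^2$-sub-Gaussian about its mean. If a centered process on a bounded subset of $\mathbb R^{O(p)}$ has increment variances at most $C\|x-x'\|/p$, then its largest oscillation over distance $\delta$ has mean $O(\sqrt{\delta\log(1/\delta)})$.

**T3** (dual Sudakov). For a seminorm $|\cdot|$ and a standard Gaussian vector $\mathsf g$, the ball $\mathbb B_R$ is covered by $\exp\{CR^2(E|\mathsf g|)^2/\delta^2\}$ sets of $|\cdot|$-diameter at most $\delta$.

**T4** (weak regularity; Frieze and Kannan (1999), Lovász and Szegedy (2007)). Let $|\mathcal K|\le1$ be a kernel on a probability space. For $\delta>0$, there is a partition into at most $J(\delta)$ classes such that the block average $\bar{\mathcal K}$ satisfies $|\iint(\mathcal K-\bar{\mathcal K})(z,z')u(z)u'(z')|\le\delta$ for all $|u|,|u'|\le1$.

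**T5** (Talagrand (1996), in the dual form of Bobkov and Götze (1999)). For Lipschitz $f$, $\log Ee^{f(\mathsf g)}\le E\sup_u\{f(\mathsf g+u)-\|u\|^2/2\}$.

**T6** (Chernozhukov, Chetverikov, and Kato (2014), Corollary 5.1). Suppose that a uniformly bounded class has uniform covering numbers at most $(C/\delta)^{Cp}$ and second moments at most $\sigma^2$. Then the supremum of its absolute centered sample sums has mean at most $C\{\sigma\sqrt{np\log(C/\sigma)}+p\log(C/\sigma)\}$. The covering bound holds for fixed sums and products of bounded marks and half-space indicators.

Let $\Gamma$ be the centered Gaussian field with $\Gamma(0)=0$ and increment variance $D(x-x')/p$. By chaining, $E\sup_{\mathbb B_\rho}\Gamma\le C\sqrt\rho$. By T2, this supremum has variance $O(\rho/p)$. Summing over dyadic shells gives an $R_0=R_0(K)$ such that

$$E\sup_{\|x\|\ge R_0}\{\Gamma(x)-Q(x)/2+\|x\|\}_+\to0.\tag{S1.1}$$

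The same holds for any centered Gaussian field that vanishes at zero and has increment variances at most $K\|x-x'\|/p$. Outside the proof of Proposition 1, we set $R=R_0+1$.

### S2. Proofs of Main Results

Proposition 1 and Theorem 2 are proved first, because Theorem 1 uses both.

#### Proof of Proposition 1

Constants $T$, $\zeta$, $L$ and $\epsilon_1$ will be chosen in that order. Put $\rho=2RT$.

*Step 1: finitely many classes.* Let $\nu(dz)=b(z)\,\mathrm I(\|z\|^2\le Tp)\,P(Z\in dz)$, and let $\mathcal K(z,z')=(z^Tz')^2/p$.

For an independent copy $Z'$ of $Z$, the variable $\mathcal K(Z,Z')$ is uniformly integrable. Indeed, it is the product of $(Z^TZ'/\|Z'\|)^2$ and $\|Z'\|^2/p$. By A1, the first factor is uniformly integrable given $Z'$, and the second is an average of uniformly integrable variables.

Apply T4 to a truncation of $\mathcal K$. Let $\pi_j$ be the $\nu$-mass of class $j$ and $\Sigma_j$ the $\nu$-average of $zz^T$ on it. Write $\Sigma(z)=\Sigma_j$ for $z$ in class $j$. With $J=J(\epsilon_1)$ classes, we obtain

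$$\Big\|\int u(z)\{zz^T-\Sigma(z)\}\,d\nu\Big\|_F^2\le\epsilon_1p\qquad\text{for all complex }|u|\le1.\tag{S2.1}$$

To see this, let $u_0$ be $u$ minus its class averages. The left side equals $p\iint\mathcal K(z,z')u_0(z)\overline{u_0(z')}\,d\nu\,d\nu$, and a block-constant kernel contributes zero to this integral.

Delete from $\nu$ the classes of mass below $1/(TJ)$. This preserves (S2.1), and now $\|\Sigma_j\|\le KTJ$. By Cauchy–Schwarz,

$$\Big|D(v)-\int|v^Tz|\,d\nu\Big|\le C\|v\|/\sqrt T.\tag{S2.2}$$

Set $S_j=\sqrt{2/\pi}\,\pi_j\Sigma_j^{1/2}$, with $S_j=0$ for deleted classes. Cauchy–Schwarz also gives

$$\sqrt{2/\pi}\int|v^Tz|\,d\nu\le\sum_j\|S_jv\|\le K\|v\|.$$

Conditions A1 and A3 imply $D(v)\ge c\|v\|$. The asserted norm bounds therefore hold for large $T$.

*Step 2: the departures from Gaussianity have small entropy.* For a function $\chi$ with values in $[0,1]$ that is constant on classes, define

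$$\Pi_\chi(v)=\int\chi(z)\{\mathrm iz+\Sigma(z)v\}e^{\mathrm iv^Tz}\,d\nu,\qquad\|v\|\le\rho.$$

Since $\int\Sigma(z)\,d\nu\preceq KI$, we have $\|\Pi_\chi(v)\|\le C(1+\rho)\|\chi\|_\infty$, with $C$ independent of $J$.

Let $\widetilde\Pi$ be the same integral with the extra factor $\exp\{L^2\|z\|^2/(2p)\}$, and let $\theta\sim\mathcal N(0,I/p)$. Integrating over $\theta$ gives

$$E\,\widetilde\Pi(v+L\theta)=\Pi_\chi(v)+O(1/p).$$

The Jacobian of $\widetilde\Pi$ at $y$ is the sum of two terms. The first is a matrix of the form in (S2.1), with $|u|\le e^{L^2T/2}$. The second is a sum of $J$ rank-one matrices of norm $O(\|y\|)$. The Gaussian Poincaré inequality yields

$$E\|\widetilde\Pi(v+L\theta)-\Pi_\chi(v)\|^2\le2L^2e^{L^2T}\epsilon_1+o(1).$$

Choose $\epsilon_1$ so that the right side is eventually below $\zeta^2/8$.

Suppose that $\Pi_\chi(v_1),\ldots,\Pi_\chi(v_m)$ are $\zeta$-separated. The sets $E_i=\{y:\|\widetilde\Pi(y)-\Pi_\chi(v_i)\|<\zeta/2\}$ are then disjoint. Markov's inequality and a Gaussian change of measure give

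$$1/4\le P(v_i+L\theta\in E_i)^2\le e^{p\rho^2/L^2}P(L\theta\in E_i).$$

Summing over $i$ shows that $m\le4e^{p\rho^2/L^2}$.

Now let $\chi$ run over a finite grid. We obtain a $2\zeta$-net $\mathcal W$ of all the values $\Pi_\chi(v)$, with $\log|\mathcal W|\le p\rho^2/L^2+O(1)$. Apply T3 to the seminorm $|v|_{\mathcal W}=\max_{w\in\mathcal W}|w^Tv|$. It partitions $\mathbb B_R$ into cells of $|\cdot|_{\mathcal W}$-diameter at most $\zeta$. The logarithm of their number is at most

$$CR^2(1+\rho)^2\zeta^{-2}\log(2|\mathcal W|),$$

which is eventually below $\eta p$ if $L$ is large.

*Step 3: the norm within a cell.* Let $v$ be a difference of two points in one cell, and let $u=tv$ with $0\le t\le T$. Put $\chi_r=\exp\{-(1-r^2)u^T\Sigma(z)u/2\}$. Differentiating $\chi_re^{\mathrm iru^Tz}$ in $r$ gives

$$\Big|\int\big\{e^{\mathrm iu^Tz}-e^{-u^T\Sigma(z)u/2}\big\}\,d\nu\Big|=\Big|\int_0^1u^T\Pi_{\chi_r}(ru)\,dr\Big|\le3\rho\zeta.$$

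Apply the identity $|y|=(2/\pi)\int_0^\infty(1-\cos ty)t^{-2}\,dt$ to $v^Tz$ and to a centered normal variable of variance $v^T\Sigma(z)v$. The ranges $t<1/T$ and $t>T$ contribute $O(R^2/T)$. Hence

$$\Big|\int|v^Tz|\,d\nu-\sum_j\|S_jv\|\Big|\le C(R^2/T+\rho\zeta T).$$

Together with (S2.2), this proves the proposition for large $T$ and then small $\zeta$. ■

#### Proof of Theorem 2

In this proof, constants may depend on $J$, $\varepsilon$ and $K$, and $o(1)$ refers to $p\to\infty$ with $N$ fixed. Write

$$\Delta\Omega_l=\Omega_l-\Omega_{l-1},\qquad\Delta C_l=C_{l-1}-C_l=L_{l-1}^{-1}\Delta\Omega_lL_l^{-1}\succeq0.$$

We need three lemmas. The first is an upper bound that also records the location of the maximum.

**Lemma 1.** *Uniformly over paths, $1$-Lipschitz functions $f$ and $\lambda\in[0,1]$,*

$$E\sup_{\mathbb B_R}(\Theta-Q+\lambda f)\le\mathcal P+\lambda Ef\{\mathcal N(0,\mathbf V/p)\}+K\lambda^2/2+o(1).$$

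*Proof.* We use the cascades of Ruelle (1987). Take a tree of depth $\bar l$ with countable branching. At each node of depth $l-1$, mark the outgoing edges by an independent Poisson process of intensity $pm_le^{-pm_lu}\,du$. Let $u_\alpha$ be the sum of the marks leading to leaf $\alpha$.

Attach also independent vectors to the edges, distributed as $\mathsf z_l$ at level $l$. Let $z_\alpha$ be $z$ plus their sum along the path to $\alpha$. Then

$$E\max_\alpha\{u_\alpha+\Phi_{\bar l}(z_\alpha)\}-E\max_\alpha u_\alpha=\Phi_0(z),\qquad\Phi_{l-1}(z)=\frac1{pm_l}\log Ee^{pm_l\Phi_l(z+\mathsf z_l)}.\tag{S2.3}$$

This follows level by level. Adding i.i.d. variables $Y$ to a Poisson process of intensity $me^{-mu}\,du$ shifts its law by $m^{-1}\log Ee^{mY}$. The resulting Gumbel maxima have the required exponential moments, because $m_l$ is strictly increasing.

Divide $\mathbb B_R$ into slabs $\{r_j\le\|S_jx\|^2<r_j+\delta\text{ for all }j\}$. Their number does not depend on $p$, so by T2 it suffices to treat one slab.

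Take $z\sim\mathcal N(0,\Omega_0/p)$ and $\mathsf z_l\sim\mathcal N(0,\Delta\Omega_l/p)$. Let $Y_\alpha$ and $Y'_\alpha$ be independent scalar Gaussian tree sums, with level-$l$ variances $(\omega^l-\omega^{l-1})^Tr/p$ and $e_l/p$ respectively, where

$$e_l=\sum_j\int_{\omega_j^{l-1}}^{\omega_j^l}\mathsf d(\omega)\,d\omega.$$

If $\alpha$ and $\alpha'$ share exactly $l$ edges, then $p$ times the increment variance of $z_\alpha^Tx+Y'_\alpha$ is

$$(x-x')^T\Omega_l(x-x')+x^T(\Omega_{\bar l}-\Omega_l)x+x'^T(\Omega_{\bar l}-\Omega_l)x'+2\sum_{i>l}e_i.$$

Concavity gives $\Psi(t)\le\omega t+\int_\omega^{\bar\omega}\mathsf d$. On the slab, these increments therefore dominate those of $\Theta(x)+Y_\alpha$.

Add the common mean $u_\alpha-Q(x)+\lambda f(x)$ to both processes. Apply T1 on finite subsets, conditionally on the marks, and then use (S2.3). The sum $Y_\alpha$ contributes

$$\tfrac12\sum_lm_l(\omega^l-\omega^{l-1})^Tr=\tfrac12x^T(L_{\bar l}-H)x+O(N\delta).$$

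Thus the expected supremum on the slab is at most $\frac12\sum_lm_le_l+E\Phi_0(z)+O(N\delta)$, where

$$\Phi_{\bar l}(z)=\sup_{x\in\mathbb R^p}\{z^Tx-x^TL_{\bar l}x/2+\lambda f(x)\}.$$

It remains to run the recursion. For $A\succeq0$, put $\mathcal S[A]f(x)=\sup_u\{f(x+A^{1/2}u)-\|u\|^2/2\}$. We claim that

$$\Phi_l(z)\le\sum_{i>l}\frac1{2pm_i}\log\frac{\det L_i}{\det L_{i-1}}+\frac12z^TL_l^{-1}z+E\,\mathcal S[L_l^{-1}](\lambda f)\{L_l^{-1}z+\mathcal N(0,C_l/p)\}.$$

At $l=\bar l$ this is completion of the square.

For the induction step, tilt the law of $z'=z+\mathsf z_l$ by $\exp(pm_lz'^TL_l^{-1}z'/2)$. The normalizing constant supplies the next determinant term and $z^TL_{l-1}^{-1}z/2$. Under the tilt, $L_l^{-1}z'\sim\mathcal N(L_{l-1}^{-1}z,\Delta C_l/p)$. By T5, the remaining logarithmic moment is bounded by applying $\mathcal S[m_l\Delta C_l]$ and averaging over this normal law. The claim now follows from three facts:

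- a supremum of averages is at most the average of the suprema;
- $\mathcal S[A]\mathcal S[A']\le\mathcal S[A+A']$;
- $m_l\Delta C_l+L_l^{-1}=L_{l-1}^{-1}$.

Finally, $\mathcal S[H^{-1}](\lambda f)\le\lambda f+K\lambda^2/2$. Average over $z$ and let $\delta\to0$. ■

**Lemma 2.** *A minimizing path exists. For any such path, $\min_j\omega_j^0\ge c$, part (i) of Theorem 2 holds, and*

$$\mathsf d(\omega_j^l)=\tau(S_j^2C_l)\quad\text{for all }j,l.\tag{S2.4}$$

*Let $u\ge0$ and $\mathbf U=\sum_ju_jS_j^2$. If $l<\bar l$, and a small move of $\omega^l$ along $u$ or along $-u$ gives a path, then*

$$\tau\{(L_l^{-1}\mathbf U)^2\}\le\sum_j\frac{u_j^2}{4(\omega_j^l)^3}+\frac{C\|u\|^2}N.\tag{S2.5}$$

*The constants do not depend on $N$.*

*Proof.* All terms in (3.4) are nonnegative, and $\mathcal P\to\infty$ if some $\omega_j^0\to0$. Hence a minimizer exists.

Replace $\omega^l$ by $\omega^l+tu$, where $l<\bar l$. Then $L_l$ changes by $tm_l\mathbf U$, and every later $L_i$ changes by $-tN^{-2}\mathbf U$. Differentiation at $t=0$ gives

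$$2N^2\mathcal P'=\sum_ju_j\{\tau(S_j^2C_l)-\mathsf d(\omega_j^l)\},$$

$$2N^2\mathcal P''=\sum_j\frac{u_j^2}{4(\omega_j^l)^3}-\sum_{i\ge l}\theta_i\,\tau\{(L_i^{-1}\mathbf U)^2\}.$$

Here $\theta_l=l/(l+1)$, $\theta_i=1/i-1/(i+1)$ for $l<i<\bar l$, and $\theta_{\bar l}=1/\bar l$. These weights sum to one.

*First-order conditions.* Fix $j$, and consider a maximal run of levels on which $\omega_j^l$ is constant. Along the run, $\tau(S_j^2C_l)-\mathsf d(\omega_j^l)$ is nonincreasing. It is at most zero at the first level, which can be lowered. It is at least zero at the last level, which can be raised. If either of these levels is $\bar l$, the quantity is zero there by definition. This proves (S2.4). Since $\tau(C_0)\le K^2\tau(\Omega_{\bar l})\le C$, it also gives $\omega_j^0\ge c$.

*Second-order conditions.* As $\mathcal P'=0$, we have $\mathcal P''\ge0$ in every feasible direction. The weights $\theta_i$ with $i>\max(l,N)$ total at most $1/N$. For $i\le N$, we have $\|L_i-H\|\le C/N$. This proves (S2.5).

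*No gap.* Let $\omega^-$ and $\omega^+$ be consecutive levels below $\bar l$, with matrices $L_-$ and $L_+$. Put

$$u=\omega^+-\omega^-,\qquad u_j^\pm=u_j(\omega_j^\pm/\omega_j^\mp)^{3/4},$$

so that $u_j^+u_j^-=u_j^2$. By (S2.4) and two applications of Cauchy–Schwarz,

$$\begin{aligned}
\sum_j\frac{u_j^2(\omega_j^++\omega_j^-)}{8(\omega_j^+\omega_j^-)^2}
&=\tau(\mathbf UL_-^{-1}\mathbf UL_+^{-1})\\
&\le\frac1p\sum_{i,j}u_iu_j\|S_iL_-^{-1}S_j\|_F\|S_iL_+^{-1}S_j\|_F\\
&\le\big[\tau\{(L_-^{-1}\mathbf U^-)^2\}\,\tau\{(L_+^{-1}\mathbf U^+)^2\}\big]^{1/2}.
\end{aligned}$$

We may raise $\omega^-$ along $u^-$ and lower $\omega^+$ along $u^+$. By (S2.5), each trace in the last line is at most

$$\sum_j\frac{u_j^2}{4(\omega_j^+\omega_j^-)^{3/2}}+\frac{C\|u\|^2}N.$$

Subtracting, we obtain

$$c\|u\|^4\le\sum_j\frac{u_j^2\{(\omega_j^+)^{1/2}-(\omega_j^-)^{1/2}\}^2}{8(\omega_j^+\omega_j^-)^2}\le\frac{C\|u\|^2}N.$$

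Thus $\|u\|\le CN^{-1/2}$. For the last increment, (S2.4) gives $\mathsf d(\omega_j^{\bar l-1})\le C/m_{\bar l}=C/N$, so that increment is $O(1/N)$. ■

For the lower bound, we embed $\Theta$ in a family of smoother fields. Let $\Xi_1,\ldots,\Xi_J$ be independent centered Gaussian fields indexed by $(z,d)\in\mathbb R^p\times(-\varepsilon,\infty)$, with $\Xi_j(0,0)=0$. Their increments have the covariances determined by the kernel

$$-p^{-1}\Psi\{(\|z-z'\|^2+d+d')/2\}.$$

Such fields exist because $\Psi(t)$ is a positive mixture of the functions $1-e^{-ut}$. For a vector $d\ge0$, put

$$\mathcal F(d)=E\sup_x\Big\{\sum_j\Xi_j(S_jx+y_j,d_j)-Q(x)\Big\}.\tag{S2.6}$$

By stationarity of increments, this does not depend on the nonrandom shifts $y_j$. Also, $\mathcal F\ge0$ and $\mathcal F(0)=E\sup(\Theta-Q)$.

**Lemma 3.** *Let the vectors $d\ge\Delta\ge0$ and the symmetric matrix $A$ be bounded as $p\to\infty$. Put $\sigma_j^2=-\Psi''(d_j)$ and $\Omega'=\sum_j\sigma_j^2\Delta_jS_j^2$. If $\tau(S_j^2A\Omega'A)\le\Delta_j$ for all $j$, then*

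$$\mathcal F(d-\Delta)\ge\mathcal F(d)+\tau(A\Omega')-\tau(HA\Omega'A)/2-o(1).$$

*Proof.* Fix a small $\zeta>0$ and replace $A$ by $(1-\zeta)A$. This changes the claimed gain by $O(\zeta)$. The nonnegative matrix $\mathbf T_{ji}=\sigma_i^2\tau(S_j^2AS_i^2A)$ now satisfies $\mathbf T\Delta\le(1-\zeta)\Delta$. The vectors $\varrho^t=\mathbf T^t(I-\mathbf T)\Delta$ are therefore nonnegative, and their partial sums converge geometrically to $\Delta$.

*Step 1: a quadratic problem.* Let $\mathbf W_1,\ldots,\mathbf W_J$ be independent GOE matrices with off-diagonal variance $1/p$. Start from independent vectors $w_j^0=y_j\sim\mathcal N(0,\varrho_j^0I/p)$.

Given $w_j^t$, let $P_j$ project onto the orthogonal complement of the vectors on which $\mathbf W_j$ has already been revealed. Conditionally on the past, $P_j\mathbf W_jP_j$ is the compression of a fresh GOE matrix. We can thus reveal $\mathbf W_jw_j^t$ and write

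$$P_j\mathbf W_jP_jw_j^t=\|P_jw_j^t\|\,\mathsf g_j^t+o_P(1),$$

where the $\mathsf g_j^t\sim\mathcal N(0,I/p)$ are independent of each other and of the past. Define

$$v^{t+1}=A\sum_j\sigma_j(\varrho_j^t)^{1/2}S_j\mathsf g_j^t,\qquad w_j^{t+1}=S_jv^{t+1}.$$

Each new vector is a bounded linear image of fresh Gaussian vectors. It is therefore asymptotically orthogonal to the span of the earlier ones, and $\|w_j^t\|^2=\varrho_j^t+o_P(1)$. Since $\|\mathbf W_j\|=O_P(1)$, for $t'\ge t$ we have

$$(w_j^{t'})^T\mathbf W_jw_j^t=(\varrho_j^t)^{1/2}(w_j^{t'})^T\mathsf g_j^t+o_P(1)=\mathrm I(t'=t+1)\,\sigma_j\varrho_j^t\,\tau(AS_j^2)+o_P(1).$$

Let $v$ be the sum of a large fixed number of the $v^t$, and put $w_j=y_j+S_jv$. Then

$$\frac12\sum_j\sigma_jw_j^T\mathbf W_jw_j-Q(v)=\tau(A\Omega')-\frac12\tau(HA\Omega'A)+O(\zeta)+o_P(1).\tag{S2.7}$$

Repeat the construction $n_0=\lceil1/\zeta\rceil$ times with fresh starting vectors $y_{ji}$, continuing to reveal the same matrices. With probability tending to one, the resulting $v_i$ and $w_{ji}=y_{ji}+S_jv_i$ satisfy (S2.7) and

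$$\|v_i\|\le C,\qquad|v_i^Tv_{i'}|\le\zeta\ \ (i\ne i'),\qquad|w_{ji}^Tw_{ji'}-\Delta_j\mathrm I(i=i')|\le\zeta.\tag{S2.8}$$

The $y_{ji}$ are independent of the $\mathbf W_j$. By Fubini's theorem, we may fix nonrandom $y_{ji}$ for which such $v_i$ exist with probability tending to one. Let $\mathcal V$ be the nonrandom, nonempty set of tuples $(v_i)$ obeying (S2.8).

*Step 2: the gain is available at every location.* Put

$$I_j(z;w)=\Xi_j(z+w,d_j-\|w\|^2)-\Xi_j(z,d_j).$$

This is defined on the relevant set when $\zeta<\varepsilon/2$. For fixed $z$, its covariance is $p^{-1}\{\Psi(d_j)-\Psi(d_j-w^Tw')\}$. That is a power series in $w^Tw'$ with nonnegative coefficients and no constant term. Hence $I_j(z;\cdot)$ is distributed as $\sigma_jw^T\mathbf W_jw/2$ plus an independent centered process. Define

$$\Phi(x)=\max_{\mathcal V}\frac1{n_0}\sum_i\Big\{\sum_jI_j(S_jx;w_{ji})-Q(v_i)\Big\}.$$

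By Jensen's inequality and Step 1, for every $x$,

$$E\Phi(x)\ge\tau(A\Omega')-\tau(HA\Omega'A)/2-C\zeta-o(1).$$

The failure event in Step 1 contributes $o(1)$, because $E\|\mathbf W_j\|^2=O(1)$.

By (S2.8), each Gaussian variable in the maximum has variance at most $C\zeta/p$. Apply the concentration bound of T2 on a $\zeta$-net of $\mathbb B_R$, and its oscillation bound to the $\Xi_j$. This gives

$$E\inf_{\mathbb B_R}\Phi\ge E\Phi(0)-C\sqrt{\zeta\log(1/\zeta)}.$$

*Step 3: conclusion.* Let $x^*$ maximize the expression in (S2.6) over $\mathbb B_R$, at level $d$ and with zero shifts. Write $\mathcal F(d-\Delta)$ as the average of its $n_0$ representations with shifts $y_{ji}$. Evaluate the $i$th one at $x^*+v_i$, where $(v_i)$ attains $\Phi(x^*)$.

The averaged cross term $x^{*T}H\sum_iv_i/n_0$ is $O(\sqrt\zeta)$, by (S2.8). Replacing $d_j-\Delta_j$ by $d_j-\|w_{ji}\|^2$ costs $O(\sqrt{\zeta\log(1/\zeta)})$ in expectation, by T2. Using (S1.1), we obtain

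$$\mathcal F(d-\Delta)\ge\mathcal F(d)+E\inf_{\mathbb B_R}\Phi-C\sqrt{\zeta\log(1/\zeta)}-o(1).$$

Let $\zeta\to0$. ■

We now prove part (ii) of Theorem 2. Lemma 1 with $\lambda=0$ and (S1.1) give $\mathcal F(0)\le\min\mathcal P+o(1)$. For the converse, take a minimizing path and put $d_j^l=\mathsf d(\omega_j^l)$.

*From infinity to $d^0$.* Lowering $\omega^0$ is always feasible, so (S2.5) holds at level zero for all $u\ge0$. Also, $-\Psi''(d_j^0)=4(\omega_j^0)^3$. Take $A=(1-N^{-1/2})H^{-1}$, and form the matrix $\mathbf T$ of the preceding proof at $d^0$. It is similar to a symmetric nonnegative matrix. By (S2.5) and the Perron–Frobenius theorem, its spectral radius is at most $1-N^{-1/2}$ for large $N$.

The vector $\Delta^\circ=(I-\mathbf T)^{-1}\mathbf 1$ is then bounded in $p$, with $\Delta^\circ\ge\mathbf 1$ and $\mathbf T\Delta^\circ\le\Delta^\circ$. Since $-\Psi''$ is decreasing, Lemma 3 applies to every step down the ray $d^0+t\Delta^\circ$. Sum finitely many steps, and then let the mesh tend to zero and the starting point to infinity. Since $\mathcal F\ge0$,

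$$\mathcal F(d^0)\ge\tau(A\Omega_0)-\tfrac12\tau(HA\Omega_0A)-o(1)=\tfrac12(1-N^{-1})\tau(H^{-1}\Omega_0)-o(1).$$

*From $d^{l-1}$ to $d^l$.* Take $A=L_l^{-1}$. By part (i),

$$(1-CN^{-1/2})\Delta\Omega_l\preceq\Omega'\preceq\Delta\Omega_l.$$

Moreover,

$$\Delta C_l-A\,\Delta\Omega_l\,A=m_lA\,\Delta\Omega_l\,L_{l-1}^{-1}\Delta\Omega_l\,A\succeq0.$$

Thus (S2.4) verifies the hypothesis of Lemma 3. Summing over $l$ gives

$$\mathcal F(0)\ge\tfrac12\tau(H^{-1}\Omega_0)+\sum_l\tau(L_l^{-1}\Delta\Omega_l)-\tfrac12\tau(HC_0)-CN^{-1/2}-o(1).\tag{S2.9}$$

*Comparison with $\mathcal P$.* By concavity, the $l$th determinant term in (3.4) is at most $\tau(L_{l-1}^{-1}\Delta\Omega_l)$. By (S2.4) and summation by parts,

$$\sum_lm_le_l\le\sum_l\tau\{(L_l-L_{l-1})C_{l-1}\}=\sum_l\tau\{(L_l-H)\Delta C_l\}=\sum_l\tau(L_{l-1}^{-1}\Delta\Omega_l)-\tau(HC_0).$$

So $\mathcal P$ exceeds the sum of the first three terms in (S2.9) by at most

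$$\sum_l\tau\{(L_{l-1}^{-1}-L_l^{-1})\Delta\Omega_l\}\le\tau(H^{-1})\max_l\|\Delta\Omega_l\|\le CN^{-1/2}.$$

This completes the proof. ■

#### Proof of Theorem 1

Put $\mathbb M(x)=M_n(sx)/(ns^2)$. We first relate $\mathbb M$ to $\Gamma$.

**Lemma 4.** *Assume the conditions of Theorem 1.*

*(a) For some $c>0$,*

$$\lim_{R'\to\infty}\limsup_nP\{M_n(h)>-cn\min(\|h\|^2,1)\text{ for some }\|h\|\ge R's\}=0.$$

*Also, $\sup_{\mathbb B_{R'}}|\mathbb M|=O_P(1)$ for fixed $R'$.*

*(b) For fixed $R'$, uniformly over nonrandom $\varphi$ with bounded Lipschitz constants,*

$$E\sup_{\mathbb B_{R'}}(\mathbb M+\varphi)=E\sup_{\mathbb B_{R'}}(\Gamma-Q+\varphi)+o(1),\qquad\mathrm{var}\sup_{\mathbb B_{R'}}(\mathbb M+\varphi)=O(1/p).$$

*Proof.* Conditions A1 and A2 give, uniformly on $\mathbb B_{R'}$,

$$E\mathbb M(x)=-Q(x)+o(1),\qquad p\,\mathrm{var}\{\mathbb M(x)-\mathbb M(x')\}=D(x-x')+o(1).$$

The same expansion of the mean, with the monotonicity in A3, gives $EM_n(h)\le-2cn\min(\|h\|^2,1)$.

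Let $\bar M_n=M_n-EM_n$. Increments of $g(O,Z^Th)$ are bounded and have second moments at most $C\|h-h'\|$. Chain over Euclidean nets down to radius $p/n$ with Bernstein's inequality, and use T6 below that radius. For $p/n\le\delta\le\rho\le1$, this yields

$$E\sup_{h,h'\in\mathbb B_\rho,\ \|h-h'\|\le\delta}|\bar M_n(h)-\bar M_n(h')|\le C\big\{\sqrt{np\delta\log(e\rho/\delta)}+p\log^2(n/p)\big\}.\tag{S2.10}$$

The last term is $o(ns^2)$. On a dyadic shell of radius $\rho\in[s,1]$, Markov's inequality bounds the probability in (a) by $C(s/\rho)^{3/2}$. For $\|h\|\ge1$, T6 gives $\sup|\bar M_n|=O_P(\sqrt{np})=o_P(n)$. This proves (a).

For (b), by (S2.10) and T2 we may restrict both suprema to a net of small fixed radius, which has $e^{O(p)}$ points. Replace the maximum by the soft maximum $(\beta p)^{-1}\log\sum\exp(\beta p\,\cdot)$, at a cost of $O(1/\beta)$. Following Chatterjee (2006), replace the centered summands one at a time by Gaussian vectors with the same covariance.

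Let $z(x)$ be $\beta p$ times the summand being replaced, and let $\langle\cdot\rangle$ be the Gibbs average formed from the other terms. The absolute third derivative of $\log\langle e^{tz}\rangle$ is at most $8\langle|z|^3e^{tz}\rangle\langle e^{-tz}\rangle$. For $0\le t\le1$, its expectation is at most

$$8\max_{x,x'}E\{|z(x)|^3e^{|z(x)|+|z(x')|}\}\le C_\beta\,sp/n.$$

This holds for both kinds of summand, since $Ez(x)^2\le C_\beta p/n$ and the original ones satisfy $|z(x)|\le C_\beta s$. The total replacement error is $O(s)$. By T1, the resulting Gaussian vector can be replaced by $\Gamma$. Let $\beta\to\infty$, and then let the radius of the net tend to zero.

Finally, T6 gives $E\sup_{\mathbb B_{R'}}\sum_ig^2(O_i,sZ_i^Tx)\le Cns$. The Efron–Stein inequality then bounds the variance by $Cns/(ns^2)^2=C/p$. ■

*Step 1: an inequality for $\Gamma$.* Fix $\eta$ and apply Proposition 1. Choose $\varepsilon$ with $J\sqrt{2\varepsilon}\le\eta$, and $N$ so large that the error in Theorem 2(ii) is at most $\eta$.

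Within a cell, the increment variances of $\Gamma$ and $\Theta$ differ by at most $2\eta/p$. Restrict both fields to an $\eta$-net of $\mathbb B_R$. Use T1 within each cell, and T2 to take the maximum over the cells. This works in both directions, and gives

$$\Big|E\sup_{\mathbb B_R}(\Gamma+\varphi)-E\sup_{\mathbb B_R}(\Theta+\varphi)\Big|\le C\sqrt{\eta\log(1/\eta)}$$

for $\varphi$ with bounded Lipschitz constants. Here $C$ does not depend on $\eta$.

Combine this with Lemma 1, Theorem 2 and (S1.1), and let $\eta\to0$ slowly with $n$. We obtain matrices $\mathbf V_n$ of the form (3.5) such that

$$E\sup_{\mathbb B_R}(\Gamma-Q+\lambda f)-E\sup_{\mathbb B_R}(\Gamma-Q)\le\lambda Ef\{\mathcal N(0,\mathbf V_n/p)\}+K\lambda^2/2+o(1),\tag{S2.11}$$

uniformly over $1$-Lipschitz $f$ and $\lambda\in[0,1]$. The construction uses only the laws of $O$.

*Step 2: bounds on $\mathbf V_n$.* Take $f=-\|\cdot\|$ and $\lambda=1$ in (S2.11). The left side is at least $-R$. The first and second moments of the norm of a centered Gaussian vector are comparable, so $\tau(\mathbf V_n)\le C$.

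The same comparison and (S2.4) give

$$\sum_j\frac1{\omega_j^0}\le\sqrt8\Big\{\sum_j\tau(S_j^2C_0)^{1/2}+J\sqrt\varepsilon\Big\}\le C\Big\{E\sum_j\|S_j\,\mathcal N(0,C_0/p)\|+1\Big\}\le C.$$

By Cauchy–Schwarz and Proposition 1,

$$v^T\Omega_0v\ge\frac{(\sum_j\|S_jv\|)^2}{\sum_j1/\omega_j^0}\ge c\|v\|^2.$$

Hence $\mathbf V_n\succeq H^{-1}\Omega_0H^{-1}\succeq cI$. None of these constants depends on $\eta$.

*Step 3: the estimator.* By Lemma 4(a), $\widehat x=\widehat h/s$ has norm $O_P(1)$. Fix $R'\ge R$ and let $\delta_n\to0$ slowly. Put $\widetilde x=\widehat x$ if $\widehat x\in\mathbb B_{R'}$ and $\mathbb M(\widehat x)\ge\sup_{\mathbb B_{R'}}\mathbb M-\delta_n$. Otherwise, let $\widetilde x$ maximize $\mathbb M$ over $\mathbb B_{R'}$. Lemma 4(b) gives

$$E\varphi(\widetilde x)\le E\sup_{\mathbb B_{R'}}(\Gamma-Q+\varphi)-E\sup_{\mathbb B_{R'}}(\Gamma-Q)+o(1).\tag{S2.12}$$

For $\varphi(x)=(\|x\|-R_0)_+$, the right side tends to zero by (S1.1). Letting $R'\to\infty$ shows that $P(\|\widehat x\|>R)\to0$. We may therefore take $R'=R$, and then $P(\widetilde x\ne\widehat x)\to0$.

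Now take $\varphi=\lambda f$ in (S2.12), use (S2.11), divide by $\lambda$, and let $\lambda\to0$. Kantorovich duality shows that the $1$-Wasserstein distance between the law of $\widetilde x$ and $\mathcal N(0,\mathbf V_n/p)$ tends to zero. Both norms have bounded fourth moments. An optimal coupling thus satisfies

$$E\|\sqrt p\,\widetilde x-\boldsymbol\zeta_n\|^2=o(p).\tag{S2.13}$$

Since $\sqrt p/s=n^{1/3}p^{1/6}$, this proves (3.3). ■

#### Proof of Corollary 1

Take $g(O,t)=\mathrm I(|e-t|\le c_0)-\mathrm I(|e|\le c_0)$. This has the form (3.1). Taylor expansion and unimodality give A2 and A3, with $a=-2f'(c_0)$ and $b=2f(c_0)>0$.

Let $\mathsf N(h,c)=\#\{i:|e_i-Z_i^Th|\le c\}$ and $\delta=s^{3/2}$. By T6, the difference $\mathsf N(h,c)-\mathsf N(h,c_0)$ is within $o_P(ns^2)$ of its mean, uniformly over $h$ and $|c-c_0|\le\delta$. Since $f$ is bounded and Lipschitz, this mean differs from its value at $h=0$ by at most

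$$Cn\delta\min(\|h\|,1)\le Cs^{1/2}n\{\min(\|h\|^2,1)+s^2\}.$$

Lemma 4(a) gives $cn\min(\|h\|^2,1)\le|M_n(h)|+O_P(ns^2)$, uniformly in $h$. Hence, uniformly over the same $h$ and $c$,

$$\mathsf N(h,c)-\mathsf N(0,c)=\{1+O(s^{1/2})\}M_n(h)+o_P(ns^2).\tag{S2.14}$$

Let $\widehat c$ be the minimal $n_*$th absolute residual. We have $\sup M_n=O_P(ns^2)$, and $n\delta$ dominates $\sqrt n+p+ns^2$. Evaluating (S2.14) at $c_0\pm\delta/2$ shows that $|\widehat c-c_0|\le\delta/2$ with probability tending to one.

For $c<\widehat c$, we have $\sup_h\mathsf N(h,c)<n_*\le\mathsf N(\widehat h,\widehat c)$. Let $c\uparrow\widehat c$, noting that the jumps of $\mathsf N(0,\cdot)$ have size one almost surely. Then (S2.14) gives $M_n(\widehat h)\ge\sup M_n-o_P(ns^2)$. ■

#### Proof of Theorem 3

Let $\mathbf D_n$ be the second-moment matrix of $\sqrt p\,\widetilde x-\boldsymbol\zeta_n$. By (S2.13), there are positive $\epsilon_n\to0$ with $\tau(\mathbf D_n)\le\epsilon_n^2$.

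Let $\mathcal E_n$ be the image under $\Sigma^{1/2}$ of the span of the eigenvectors of $\mathbf D_n$ with eigenvalues at most $\epsilon_n$. Let $\mathcal J_n$ index the diagonal entries of $\Sigma^{-1/2}\mathbf D_n\Sigma^{-1/2}$ that are at most $\epsilon_n\|\Sigma^{-1}\|$. Each construction discards at most $\epsilon_np$ dimensions or indices.

Since $\mathbf M_n\succeq cA_n\Sigma^{-1}A_n^T$, in either case

$$E\|\mathbf M_n^{-1/2}A_n\Sigma^{-1/2}(\sqrt p\,\widetilde x-\boldsymbol\zeta_n)\|^2\le Ck\epsilon_n.$$

The vector $\mathbf M_n^{-1/2}A_n\Sigma^{-1/2}\boldsymbol\zeta_n$ is exactly standard normal, and $P(\widetilde x\ne\widehat x)\to0$. ■

#### Proof of Theorem 4

By Theorem 3 and independence of the blocks, the standardized block contrasts converge jointly to $B$ independent $\mathcal N(0,I_k)$ vectors. The statistic $W_n$ is Hotelling's statistic, which is invariant under the standardization. Pass to a subsequence along which the standardized shift converges, and apply the continuous mapping theorem. The limit depends on the shift only through $\lambda$. ■

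#### Proof of Theorem 5

Let $\mathcal F_n=E\sup(\Gamma-Q)=O(1)$. The field $\Gamma(t\,\cdot)$ has the law of $\sqrt t\,\Gamma$, so $E\sup(\Gamma-\lambda Q)=\lambda^{-1/3}\mathcal F_n$. For fixed $\lambda\in[1/2,2]$, Lemma 4(b) and (S1.1) give

$$\sup_{\mathbb B_R}\{\mathbb M+(1-\lambda)Q\}=\lambda^{-1/3}\mathcal F_n+o_P(1).$$

Thus $\mathbb M(\widehat x)=\mathcal F_n+o_P(1)$ and

$$(1-\lambda)Q(\widehat x)\le(\lambda^{-1/3}-1)\mathcal F_n+o_P(1).$$

Letting $\lambda\to1$ from both sides yields $Q(\widehat x)=\mathcal F_n/3+o_P(1)$.

By (S2.13) and the boundedness of $\widetilde x$, we have $\mathcal F_n/3=\tau(H\mathbf V_n)/2+o(1)$, which is bounded away from zero. Finally, $\mathcal R(sx)=s^2\{Q(x)+o(1)\}$ uniformly on $\mathbb B_R$. ■
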